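# The number of neurons in a scaled gradient projection network: Application to compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled gradient projection network of Liu and Hu writes a signal $x\in R^n$ as $u-v$, and so uses $2n$ rectifying neurons. We ask whether this doubling is necessary, among networks that have a linear readout and minimize a least-squares data term plus a convex quadratic penalty over an orthant. It is necessary for solving $\ell_1-\ell_2$ minimization for all data, when the columns of the sensing matrix are normalized and pairwise nonparallel. It is not necessary for compressed sensing. If the sensing matrix may be designed, the least number of neurons that recovers every $s$-sparse signal from $k$ measurements is
$$n+\Theta\big(\min\{\sqrt{ns},\ ns/k\}\big).$$
This holds for $c\,s\log(en/s)\le k\le s(n/s)^{1-\epsilon}$, where $c$ and the implied constants depend only on $\epsilon\in(0,1/2]$. The networks attaining this order converge from every nonnegative initial state, and their weights and noise amplification are polynomially bounded.

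**Keywords:** Neural network; Scaled gradient projection; Network size; Compressed sensing

## 1. Introduction

A vector $x^0\in R^n$ with at most $s$ nonzero entries is called $s$-sparse. Compressed sensing [1,2] recovers it from $k=O(s\log(en/s))$ measurements $b=Ax^0+\eta$, where $\eta$ is noise, typically through the $\ell_1-\ell_2$ problem
$$\min_{x\in R^n}\ \tfrac12\|b-Ax\|_2^2+\tau\|x\|_1. \tag{1}$$
The substitution $x=u-v$ with $u,v\ge0$ turns (1) into the minimization of a convex quadratic $F(z)$ over the orthant $\Omega$, where $z=(u,v)$ [3]. Liu and Hu [4] solve this program with the network
$$\frac{dz}{dt}=-z+P_\Omega\big(z-D\nabla F(z)\big),\qquad z(t_0)\in\Omega, \tag{2}$$
where $D$ is a positive diagonal matrix and $P_\Omega$ takes positive parts. Each coordinate of $z$ is a rectifying neuron, so there are $2n$ of them.

In an analog circuit every rectifier is a physical component. The locally competitive algorithm [5] has only $n$ state variables, but each passes through a soft threshold, which is a difference of two rectifiers. For nonnegative signals, $n$ rectifiers suffice [6,7]. For signed signals, we know of no such network with fewer than $2n$, and of no lower bound beyond a dimension count. The closest results on network complexity concern feedforward networks: the depth needed for sparse recovery [8], and size bounds obtained from extension complexity [9].

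Negative parts can be shared. A textbook device of linear programming writes $x=u-v\mathbf 1$ with a single extra variable $v$, but this destroys sparsity. We therefore ask how many neurons the signs really cost.

We allow (2) to use any linear readout and any convex quadratic penalty. For normalized, pairwise nonparallel columns, solving (1) for every $b$ still requires $2n$ neurons (Theorem 1). For sparse recovery, let $N(n,s,k)$ be the least number of neurons over all such networks and all sensing matrices with at most $k$ rows. We prove that
$$N(n,s,k)-n\asymp\min\{\sqrt{ns},\ ns/k\} \tag{3}$$
for $c\,s\log(en/s)\le k\le s(n/s)^{1-\epsilon}$, with constants depending only on $\epsilon$ (Theorem 4). Thus $n+o(n)$ neurons suffice with the usual order of measurements when $s=o(n)$. Further measurements do not change the order of the overhead until $k$ reaches $\sqrt{ns}$. The lower bound holds for every sensing matrix, while the upper bound uses a designed one.

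Several tools are borrowed. The lower bound adapts the sampling lemma of Karger, Klein and Tarjan [10], in a way related to contraction in linear codes [11]. The construction uses expander matrices [12] and their block version [13], voting over hash tables as in streaming algorithms [14], a stopping argument of Calderón–Zygmund type, and the linear program for quantiles [15].

Section 2 defines the model and proves the bounds. Section 3 gives two simple networks with fewer than $2n$ neurons, and Section 4 concludes.

## 2. The neural network model and size analysis

A *design* with $N$ neurons consists of a sensing matrix $A\in R^{k\times n}$, a readout $C\in R^{n\times N}$, a symmetric positive semidefinite $Q\in R^{N\times N}$ and a vector $w\in R^N$. Its network is (2) with $\Omega=R^N_+$, output $x=Cz$, and
$$F(z)=\tfrac12\|b-ACz\|_2^2+\tfrac12z^TQz+\tau w^Tz,\qquad\tau>0. \tag{4}$$
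The network of [4] is the case $C=(I,-I)$, $Q=0$, $w=\mathbf 1$.

For every $D$, the equilibria of (2) are the minimizers of $F$ on $\Omega$. If a minimizer exists, every trajectory converges to one. These are Theorems 1, 3 and 4 of [4], whose proofs apply to any convex quadratic that attains its minimum on $\Omega$; see also [16].

We say that a design *recovers $s$-sparse signals* if, for every $s$-sparse $x^0$ and $b=Ax^0$, an equilibrium exists for each $\tau>0$ and the outputs of all equilibria tend uniformly to $x^0$ as $\tau\to0$. The number $N(n,s,k)$ is the least $N$ among such designs with at most $k$ measurements.

We first show that the size in [4] is optimal for problem (1) itself.

**Theorem 1.** *Let the columns $a_i$ of $A$ be pairwise nonparallel unit vectors, and fix $\tau>0$. Suppose that for every $b$ the network has an equilibrium, and that the output of every equilibrium solves (1). Then $N\ge2n$.*

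**Proof.** Let $P=\{b:\|A^Tb\|_\infty\le\tau\}$. The vector $0$ solves (1) exactly when $b\in P$, and it is then the only solution. The polyhedron $P$ has $2n$ facets, because each point $\pm\tau a_i\in P$ makes exactly one of its inequalities tight.

Let $z^0$ be a minimizer for $b=0$, so that $Cz^0=0$. For $b\in P$ all minimizers lie in $\ker C$, where $F$ depends on $b$ only through an additive constant. Hence $z^0$ is a minimizer for every $b\in P$. Conversely, if $z^0$ is a minimizer for $b$, then $0$ solves (1), so $b\in P$.

Thus $P$ is described by the optimality conditions at $z^0$. These are $N$ affine equations or inequalities in $b$. The equations are vacuous because $P$ has an interior, so $N\ge2n$. □

Sparse recovery asks for less. The next theorem limits the possible saving.

**Theorem 2.** *Suppose that a design recovers $s$-sparse signals, where $1\le s\le n$. Put $m_1=\operatorname{rank}Q$ and $m_2=N-n-m_1$. Then $m_2\ge1$ and*
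$$(m_1+k)(m_2+s)\ge\frac{ns}{2e}. \tag{5}$$
*In particular, $N\ge n+\sqrt{2ns/e}-k-s$.*

**Proof.** First, we show that every $s$-sparse $x$ has a representation $z(x)\ge0$ with
$$Cz(x)=x,\qquad Qz(x)=0,\qquad\|z(x)\|_0\le m_1+k.$$
Let $B=C^TA^TAC+Q$ and $b=Ax$. For each $\tau$ take a minimizer $z_\tau$ with minimal support $T$. The gradient of $F$ vanishes on $T$. If $B_{TT}$ were singular, then $F$ would be constant along a null vector of $B_{TT}$, and the support could be reduced. Hence $B_{TT}$ is invertible, $|T|\le m_1+k$, and
$$(z_\tau)_T=B_{TT}^{-1}(C^TA^Tb-\tau w)_T.$$
Along a sequence $\tau\to0$ with constant $T$, the minimizers converge to some $z\ge0$ with $Cz=x$. The last equation becomes $(Qz)_T=0$. So $z^TQz=0$ and $Qz=0$, as required.

It follows that $C$ maps $\ker Q$ onto $R^n$, so $Z=\ker C\cap\ker Q$ has dimension $m_2$. For $s$-sparse $x\ne0$, the vector $z(x)+z(-x)$ is a nonzero element of $Z$. Its support $T(x)$ has size at most $t=2(m_1+k)$ and contains the support of $z(x)$. Thus $x\in C(R^{T(x)})$, where $R^T$ denotes the vectors supported on $T$.

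A real vector space is not a finite union of proper subspaces. Therefore, for every $S\subseteq\{1,\dots,n\}$ of size $s$, there is $\phi_S\in Z$ whose support $T_S$ satisfies
$$R^S\subseteq C(R^{T_S}),\qquad s\le|T_S|\le t.$$

Next, give each neuron an independent coin showing heads with probability $p\in(0,1)$. Start with $Z'=Z$ and $U=\emptyset$, and visit $j=1,\dots,N$. If coordinate $j$ vanishes on $Z'$, skip it. Otherwise look at its coin. On heads, replace $Z'$ by $\{z\in Z':z_j=0\}$. On tails, add $j$ to $U$.

Every observed head lowers $\dim Z'$. So $|U|$ is stochastically dominated by the number $Y$ of tails before the $m_2$-th head in an infinite sequence of tosses. From $\mathrm E(1+\lambda)^Y=(1-\lambda(1-p)/p)^{-m_2}$, valid for small $\lambda$, we get
$$\mathrm E\binom{|U|}s\le\binom{m_2+s-1}s\Big(\frac{1-p}p\Big)^s.$$

If all coins in $T_S$ show tails, then $\phi_S$ stays in $Z'$ throughout, and hence $T_S\subseteq U$. This happens with probability at least $(1-p)^t$. On the other hand, $C(R^U)$ contains at most $|U|$ coordinate vectors of $R^n$, so at most $\binom{|U|}s$ sets $S$ have $T_S\subseteq U$. Consequently $\binom ns(1-p)^t\le\mathrm E\binom{|U|}s$. The choice $p=s/(s+t)$ gives
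$$\binom ns\le\binom{m_2+s-1}s\Big(\frac{et}s\Big)^s.$$

Finally, if $m_2+s\le n$, the ratio of the two binomial coefficients is at least $(n/(m_2+s))^s$, and (5) follows. If $m_2+s>n$, then (5) follows from $t\ge s$. The last assertion is the inequality of arithmetic and geometric means. □

We now construct matching networks. The coordinates will be divided into groups that share a negative part. A small auxiliary circuit will decide how large that part should be, keeping it zero for almost all groups.

Write $[W]=\{1,\dots,W\}$. Let $\sigma_t(x)$ be the $\ell_1$ norm of $x$ after its $t$ entries of largest magnitude are removed. Given maps $f_1,\dots,f_d:X\to[W]$ and $T\subseteq X$, put
$$\Gamma(T)=\{(j,f_j(i)):j\in[d],\ i\in T\}.$$
We say that $T$ *expands* if $|\Gamma(T)|\ge\frac78d|T|$. The *matrix of the maps* is the 0–1 matrix with $dW$ rows whose $i$-th column has its ones in $\Gamma(\{i\})$. The next two lemmas are variants of standard expander estimates [12,13].

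**Lemma 1.** *Let $a$ be a positive integer and $d=16(a+1)$. Let $\mathcal F$ be a family of subsets of $X$ of size at most $2^{-16}W$, with at most $(W/t)^{at}$ members of each size $t$ in this range. Let the $f_j$ be the first coordinates of independent uniformly random injections $X\to[W]\times[\kappa]$, where $W\kappa\ge|X|$. Then, with probability greater than $3/4$, all members of $\mathcal F$ expand.*

**Proof.** Expose in turn the $dt$ values taken on a set of size $t$. Each repeats an earlier value of the same map with conditional probability at most $t/W$. So the set fails to expand with probability at most $2^{dt}(t/W)^{dt/8}\le(t/W)^{dt/16}$. The total failure probability is at most $\sum_{t\ge1}2^{-16t}<1/4$. □

**Lemma 2.** *Let $\Psi$ be the matrix of $d\ge8$ maps.*

*(i) If every subset of the support of $x$ expands, then $\sigma_t(\Psi x)\ge\frac d2\sigma_t(x)$ for all $t\ge0$.*

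*(ii) If every set of size at most $c$ expands, then $\sigma_t(x)\le\sigma_t(\Psi x)+3\sigma_c(x)$ for all $x$ and $0\le t\le c$.*

*(iii) Let $t\ge1$, let every set of size $3t$ expand, and let $E$ consist of at most $dt$ rows. Then fewer than $3t$ columns have at least $d/2$ of their ones in $E$.*

**Proof.** (i) Let $S$ be the support of $x$, and let $E$ index the $t$ largest entries of $|\Psi x|$. Choose a maximal $T\subseteq S$ with $|\Gamma(T)\setminus E|\le\frac34d|T|$. Since $T$ expands, $|T|\le8t/d\le t$. By maximality, every $T'\subseteq S\setminus T$ meets at least $\frac34d|T'|$ rows outside $E\cup\Gamma(T)$.

List $S\setminus T$ in order of decreasing $|x_i|$. Let $n_i$ count the rows outside $E\cup\Gamma(T)$ in which column $i$ is the first listed column to have a one. The triangle inequality in each of these rows gives
$$\sigma_t(\Psi x)\ge\sum_{i\in S\setminus T}(2n_i-d)|x_i|.$$
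The first $j$ coefficients sum to at least $dj/2$, for every $j$. By summation by parts, the right side is at least $\frac d2\sum_{i\in S\setminus T}|x_i|\ge\frac d2\sigma_t(x)$.

(ii) Let $x'$ keep the $c$ largest entries of $x$. Then $\sigma_t(x)=\sigma_t(x')+\sigma_c(x)$ and $\sigma_t(\Psi x')\le\sigma_t(\Psi x)+d\sigma_c(x)$. Apply (i) to $x'$.

(iii) A set of $3t$ such columns would meet at most $dt+\frac32dt<\frac78d\cdot3t$ rows. □

Fix $\epsilon\in(0,1/2]$. For the rest of this section, implied constants depend only on $\epsilon$, and $\rho=n/s$ is sufficiently large in terms of $\epsilon$. Let $g$ be an integer with
$$\tfrac12\sqrt\rho\le g\le\rho^{1-\epsilon}.$$
Partition the coordinates into $h=\lceil n/g\rceil$ groups of size at most $g$. Write $x_{[\alpha]}$ for the part of $x$ in group $\alpha$. Set
$$L=\lfloor\rho^{\epsilon/4}\rfloor,\qquad\ell_0=\lceil10/\epsilon\rceil,\qquad\ell=\min\{\ell_0,\lfloor\log_Ls\rfloor\}.$$
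Then $h\ge sL^4$ and $L^{\ell_0}\ge\rho^2$.

Choose an integer $a\ge3$, depending only on $\epsilon$, with $e\rho L^{\ell_0}\le L^{(a-1)/2}$, and let $d=16(a+1)$. Since $\binom{|X|}t\le(e|X|/t)^t$, Lemma 1 applies to the family of all sets of size at most $W/\sqrt L$ whenever $|X|\le\rho L^{\ell_0}W$.

Take a forest of $J=L\lceil s/L^\ell\rceil$ complete $L$-ary trees of height $\ell$. It has $J_0=JL^\ell$ leaves, with $sL\le J_0\le2sL$. Make $d$ copies of it, and assign the groups to the leaves of copy $j$ by a random map $f_j$ as in Lemma 1, with $\kappa=\lceil h/J_0\rceil$. The induced maps to the roots also have the form required by Lemma 1. We can therefore fix the $f_j$ so that:

- every set of at most $J_0/\sqrt L$ groups expands under the maps to leaves;
- every set of at most $J/\sqrt L$ groups expands under the maps to roots.

For a node $\nu$ at height $l$, let $x_{[\nu]}$ be the part of $x$ in the groups assigned below $\nu$. It has at most $L^l\kappa g\le\rho L^l$ coordinates. Lemma 1 with $W=L^{l+2}$ gives a matrix $\Psi_\nu$ on these coordinates for which all sets of size at most $L^{l+1}$ expand. Define
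$$\theta_\nu=\sigma_{L^l-1}(\Psi_\nu x_{[\nu]}),\qquad\omega_{\alpha j}=3^\ell\sum_\nu\theta_\nu,$$
where the sum runs over the path from the leaf $f_j(\alpha)$ to its root in copy $j$. Let $r_\alpha$ be the $(d/2)$-th largest of $\omega_{\alpha1},\dots,\omega_{\alpha d}$.

The next lemma shows that $r$ is sparse and dominates almost every group, whatever cancellations occur in the sums $\Psi_\nu x_{[\nu]}$.

**Lemma 3.** *Put $s_1=d(\ell+1)s$. For every $s$-sparse $x$, fewer than $3s_1$ groups have $r_\alpha>0$, and at most $s/(144g^2)$ groups have $r_\alpha<\|x_{[\alpha]}\|_1$.*

**Proof.** If $\theta_\nu>0$ at height $l$, then $\Psi_\nu x_{[\nu]}$ has at least $L^l$ nonzero entries, so $x_{[\nu]}$ has at least $L^l/d$. In one copy there are at most $ds/L^l$ such nodes at height $l$, and they lie above at most $ds$ leaves. Over all heights and copies, this accounts for at most $ds_1$ leaves. A group with $r_\alpha>0$ has at least $d/2$ of its leaves among them. Since $3s_1\le J_0/\sqrt L$, Lemma 2(iii) proves the first claim.

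Call a root $\nu$ *overloaded* if $x_{[\nu]}$ has at least $L^{\ell+1}$ nonzero entries. Call a group *bad* if at least $d/2$ of its roots are overloaded. Each copy has at most $t=\lfloor s/L^{\ell+1}\rfloor$ overloaded roots. If $t=0$, no group is bad. Otherwise $\ell=\ell_0$ and $3t\le J/\sqrt L$, so Lemma 2(iii) bounds the number of bad groups by
$$3t\le\frac{3s}{L\rho^2}\le\frac s{144g^2}.$$

Let $\nu_0,\dots,\nu_\ell$ be the path of group $\alpha$ in a copy $j$ where its root is not overloaded. Put $\chi_l=\sigma_{L^l-1}(x_{[\nu_l]})$ and $\chi_{\ell+1}=0$. Passing to a subvector cannot increase $\sigma_t$, so Lemma 2(ii) gives
$$\chi_l\le\theta_{\nu_l}+3\sigma_{L^{l+1}-1}(x_{[\nu_l]})\le\theta_{\nu_l}+3\chi_{l+1},\qquad0\le l\le\ell.$$
Hence $\|x_{[\alpha]}\|_1\le\chi_0\le\omega_{\alpha j}$. For a group that is not bad, this holds for more than $d/2$ indices $j$, and so $r_\alpha\ge\|x_{[\alpha]}\|_1$. □

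We also use the theorem of Garnaev and Gluskin [17; 18, Ch. 10]. For all $n',t\ge1$, there is a matrix $G$ with $n'$ columns and $O(t\log(2+n'/t))$ orthonormal rows such that $\|y\|_2\le t^{-1/2}\|y\|_1$ on $\ker G$. Orthonormalized Gaussian rows have this property with high probability. Projecting onto $\ker G$ yields
$$\|y\|_2\le t^{-1/2}\|y\|_1+2\sqrt{n'}\,\|Gy\|_2\qquad\text{for all }y\in R^{n'}. \tag{6}$$

**Theorem 3.** *Let $n/s$ be sufficiently large in terms of $\epsilon$, and let $g$ be an integer with $\frac12(n/s)^{1/2}\le g\le(n/s)^{1-\epsilon}$. There are designs with*

*(a) $k=O(s\log(n/s))$ and $N\le n+O(n/g+sg)$;*

*(b) $k=O(sg)$ and $N\le n+O(n/g)$.*

*In both, the entries of $A,C,Q,w$ have magnitude at most $n^{O(1)}$. For every $s$-sparse $x^0$, $b=Ax^0+\eta$, $\tau>0$, positive diagonal $D$ and $z(t_0)\in\Omega$, the output of (2) converges to a vector $\hat x$ with*
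$$\|\hat x-x^0\|_1\le\|\eta\|_2^2/\tau+n^{O(1)}\tau. \tag{7}$$

**Proof.** *First, we choose the measurements.* Put $s_2=3s_1+s$ and $W=2^{16}s_2g$. Consider the sets of coordinates contained in at most $s_2$ groups. Note that $s_2\le h$ and $\rho\le(W/s_2)^2$. For $t\le s_2$, the number of such sets of size $t$ is at most
$$(en/t)^t\le(\rho W/t)^t\le(W/t)^{3t}.$$
For $s_2<t\le s_2g$, it is at most
$$\binom h{s_2}\binom{s_2g}t\le(W/s_2)^{2s_2}(W/t)^t\le(W/t)^{3t},$$
because $(W/t)^t$ increases for $t\le W/e$. Lemma 1 therefore gives a matrix $\Psi_0$ with $O(sg)$ rows for which all these sets expand.

Write any vector as $\delta=\delta'+\delta''$, with $\delta'$ its part on at most $s_2$ groups. Lemma 2(i) with $t=0$ gives $\frac d2\|\delta'\|_1\le\|\Psi_0\delta\|_1+d\|\delta''\|_1$. Hence
$$\|\delta\|_1\le3\|\delta''\|_1+\|\Psi_0\delta\|_1. \tag{8}$$

Let $\Phi x$ list all the vectors $\Psi_\nu x_{[\nu]}$, the $h$ group sums $\mathbf 1^Tx_{[\alpha]}$ and, in case (a), the vector $\Psi_0x$. Every column of $\Phi$ has at most $d_1=d^2(\ell+1)+d+1$ ones. At each height of each copy, the matrices $\Psi_\nu$ have $dJ_0L^2=O(h)$ rows in total. So $\Phi$ has $M=O(h+sg)$ rows in case (a), and $M=O(h)$ rows in case (b).

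Let $G_1$ satisfy (6) with $n'=M$ and $t=16d_1s$. Let $G_2$ satisfy (6) with $n'=n$ and $t=s$. The matrix $A$ consists of $G_1\Phi$, $G_2$ and, in case (b), $\Psi_0$. It has the stated number of rows.

*Next, we define the neurons.* A *selection unit* has an input $y\in R^V$, an integer parameter $0\le t<V$, and $2V+1$ neurons $\mu\ge0$ and $\xi,\zeta\in R^V_+$. Its linear relation and its cost are
$$\xi-\zeta=y-\mu\mathbf 1,\qquad(t+\tfrac12)\mu+\mathbf 1^T\xi.$$
For $y\ge0$, its *ideal state* has $\mu$ equal to the $(t+1)$-th largest entry of $y$, with $\xi=(y-\mu\mathbf 1)_+$ and $\zeta=(\mu\mathbf 1-y)_+$. In that state, $\mathbf 1^Ty-\mathbf 1^T\xi-t\mu=\sigma_t(y)$.

The neurons form four blocks.

1. Neurons $y^+,y^-\in R^M_+$, with relation $y^+-y^-=\Phi x$ and cost $\mathbf 1^T(y^++y^-)$.
2. For each node $\nu$ at height $l$, a selection unit with $t=L^l-1$. Its input $y$ is the part of $y^++y^-$ belonging to $\Psi_\nu$. Put $\hat\theta_\nu=\mathbf 1^Ty-\mathbf 1^T\xi-t\mu$.
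3. For each group $\alpha$, a selection unit with $t=d/2-1$. Its input is $(\hat\omega_{\alpha j})_{j\le d}$, formed from $\hat\theta$ as $\omega$ was formed from $\theta$. Call its neuron $\mu$ by the name $\hat r_\alpha$.
4. Neurons $u\in R^n_+$ and $v\in R^h_+$, with cost $\mathbf 1^Tv$.

The readout $x=Cz$ is
$$x_i=u_i-\hat r_\alpha-v_\alpha\qquad\text{for }i\text{ in group }\alpha.$$
Collect all the linear relations as $Hz=0$, and put $Q=H^TH$. The number of neurons is $n+O(M+h)$, as stated.

For an $s$-sparse $x^0$, define a reference state $z^0\ge0$ as follows. Let $y^\pm=(\pm\Phi x^0)_+$, and put every selection unit in its ideal state. Then $\hat r_\alpha$ equals the number $r_\alpha$ that Lemma 3 associates with $x^0$. For $i$ in group $\alpha$, set
$$v^0_\alpha=\Big(\max_{i'\text{ in group }\alpha}(-x^0_{i'})-r_\alpha\Big)_+,\qquad u_i^0=x_i^0+r_\alpha+v_\alpha^0.$$
Thus $Cz^0=x^0$ and $Hz^0=0$.

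*We now estimate each block.* For any $z\in\Omega$, put
$$\delta=Cz-x^0,\qquad\varrho=(\|A\delta\|_2^2+\|Hz\|_2^2)^{1/2}.$$
Let $\gamma_j$ be the cost of block $j$ at $z$ minus its cost at $z^0$. For $j\le3$, let $\Delta_j$ be the $\ell_1$ distance between the $j$-th blocks of $z$ and $z^0$. Put $\Delta_4=\|\delta\|_1$. We claim that
$$\Delta_j\le\lambda_j\gamma_j+\Lambda\Big(\varrho+\sum_{i<j}\Delta_i\Big),\qquad j=1,\dots,4, \tag{9}$$
where $0<\lambda_j\le\Lambda=n^{O(1)}$ do not depend on $x^0$ or $z$.

For block 1, put $y=y^+-y^--\Phi x^0$ and $\beta=\min(y^+,y^-)$. Then $\|G_1y\|_2\le2\varrho$. The support $S$ of $\Phi x^0$ has size at most $d_1s$, so (6) gives $\|y_S\|_1\le\frac14\|y\|_1+n^{O(1)}\varrho$. Hence
$$\gamma_1\ge\|y\|_1-2\|y_S\|_1+2\|\beta\|_1\ge\tfrac12\|y\|_1+2\|\beta\|_1-n^{O(1)}\varrho.$$
Since $\Delta_1\le\|y\|_1+2\|\beta\|_1$, (9) holds with $\lambda_1=2$.

For blocks 2 and 3, consider one unit, with input $y^0$ and value $\mu^0$ in the reference state. Put $y'=\xi-\zeta+\mu\mathbf 1$, $\varepsilon'=\|y'-y^0\|_1$ and $\beta=\min(\xi,\zeta)$. Then $\xi=(y'-\mu\mathbf 1)_++\beta$ and $\zeta=(\mu\mathbf 1-y')_++\beta$. The function
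$$\mu\mapsto(t+\tfrac12)\mu+\mathbf 1^T(y^0-\mu\mathbf 1)_+$$
has slope at most $-\frac12$ to the left of $\mu^0$ and at least $\frac12$ to the right. So the excess cost $\gamma$ of the unit satisfies
$$\gamma+\varepsilon'\ge\tfrac12|\mu-\mu^0|+\|\beta\|_1.$$
Its $\ell_1$ distance from the reference state is at most
$$(V+1)|\mu-\mu^0|+2\|\beta\|_1+\varepsilon'\le\lambda(\gamma+\varepsilon')+\varepsilon'$$
for every $\lambda\ge2(V+1)$. The input is a linear function of earlier blocks, so $\varepsilon'\le n^{O(1)}(\varrho+\sum_{i<j}\Delta_i)$. Summing over the units, with a common $\lambda$, proves (9) for $j=2,3$.

For block 4, let $\mathcal E$ denote any quantity bounded by $n^{O(1)}(\varrho+\Delta_1+\Delta_3)$. The first relation gives $\|\Phi\delta\|_1\le\mathcal E$. In both cases (a) and (b), we also have $\|\Psi_0\delta\|_1\le\mathcal E$.

Call a group *quiet* if $x^0_{[\alpha]}=0$ and $r_\alpha=0$. By Lemma 3, at most $s_2$ groups are not quiet. In a quiet group, $v^0_\alpha=0$ and $\delta_i\ge-\hat r_\alpha-v_\alpha$, so
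$$\|\delta_{[\alpha]}\|_1\le|\mathbf 1^T\delta_{[\alpha]}|+2g(\hat r_\alpha+v_\alpha).$$
Summing and using (8), we find that the quiet groups contribute at least $\|\delta\|_1/(6g)-\mathcal E$ to $\gamma_4$.

By Lemma 3 again, at most $s/(144g^2)$ groups have $v_\alpha^0>0$. For each of them, $u\ge0$ implies
$$v_\alpha-v^0_\alpha\ge-\|\delta_{[\alpha]}\|_\infty-|\hat r_\alpha-r_\alpha|.$$
By the Cauchy–Schwarz inequality and (6) for $G_2$, their total contribution is at least
$$-\frac{\sqrt s}{12g}\|\delta\|_2-\mathcal E\ge-\frac{\|\delta\|_1}{12g}-\mathcal E.$$
All other groups contribute nonnegative amounts. This proves (9) with $\lambda_4=12g$.

*Finally, we choose $w$.* Let $w^Tz$ be the sum of the four block costs with weights $(1+\Lambda)^{4-j}\lambda_j$. Multiplying (9) by $(1+\Lambda)^{4-j}$ and summing over $j$ gives, with $\Lambda'=(1+\Lambda)^4$,
$$\|Cz-x^0\|_1\le w^T(z-z^0)+\Lambda'\varrho\qquad\text{for all }z\in\Omega. \tag{10}$$

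Since $w\ge0$, the quadratic $F$ is bounded below on $\Omega$, and hence attains its minimum [19]. Every trajectory therefore converges to a minimizer $z$. From $F(z)\le F(z^0)$ we get
$$\tau w^T(z-z^0)\le\|\eta\|_2\,\varrho-\tfrac12\varrho^2.$$
Inserting this into (10) and maximizing over $\varrho$ yields
$$\|Cz-x^0\|_1\le\frac{(\|\eta\|_2+\tau\Lambda')^2}{2\tau}\le\frac{\|\eta\|_2^2}\tau+\Lambda'^2\tau,$$
which is (7). □

With $\eta=0$, (7) shows that these designs recover $s$-sparse signals. With noise, the choice $\tau=\|\eta\|_2$ gives an error of at most $n^{O(1)}\|\eta\|_2$. Combining Theorems 2 and 3 gives the main result.

**Theorem 4.** *For every $\epsilon\in(0,1/2]$ there are $c_1,c_2,c_3>0$ such that, whenever $1\le s\le n$ and $c_1s\log(en/s)\le k\le s(n/s)^{1-\epsilon}$,*
$$c_2\min\{\sqrt{ns},ns/k\}\le N(n,s,k)-n\le c_3\min\{\sqrt{ns},ns/k\}.$$

**Proof.** The hypothesis forces $\rho\ge c_1$, so $\rho$ is large if $c_1$ is.

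Put $m=N(n,s,k)-n$. By (5), $(m+k)(m+s)\ge ns/(2e)$. If $m\ge k$, then also $m\ge s$, and so $m\ge\sqrt{ns/(8e)}$. Otherwise $m+s\ge ns/(4ek)$. Since $ns/k\ge s\rho^\epsilon\ge8es$, this gives $m\ge ns/(8ek)$.

Let $c'\ge1$ be such that design (b) uses at most $c'sg$ measurements. If $k\le c'\sqrt{ns}$, use design (a) with $g=\lfloor\sqrt\rho\rfloor$. Otherwise use design (b) with $g=\lfloor k/(c's)\rfloor$. □

**Remark.** If $Q=0$, as in [4], then (5) gives $N-n\ge ns/(2ek)-s$. So the quadratic penalty is essential for reaching $n+O(\sqrt{ns})$ when $k$ is much smaller than $\sqrt{ns}$.

Theorem 4 also determines the least number of variables in a linear program
$$\min\{w^Tz:\ ACz=b,\ Hz=0,\ z\ge0\}$$
which, for every $s$-sparse $x^0$ and $b=Ax^0$, has optimal solutions and satisfies $Cz=x^0$ at all of them. Indeed, a basic optimal solution supplies $z(x)$ in the proof of Theorem 2, with $Q=H^TH$, and (10) with $\varrho=0$ supplies the upper bound.

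## 3. Illustrative examples

The constants in Theorem 3 are large. The two designs below are much simpler. For each we verify (10), from which convergence and recovery follow as before.

**Example 1.** Let $A$ have orthonormalized Gaussian rows, as in the compressed sensing experiment of [4]. Let $g$ divide $n$, and take $k=O(g^2s\log(en/s))$ rows, so that (6) holds for $A$ with $t=64g^2s$ with high probability. Use groups of size $g$ and put
$$x_i=u_i-v_\alpha,\qquad Q=0,\qquad w^Tz=2(\mathbf 1^Tu+g\mathbf 1^Tv).$$
For a given $x$, the least value of $\frac12w^Tz$ is $\sum_\alpha\phi(x_{[\alpha]})$, where $\phi(y)=\mathbf 1^Ty+2g\max_i(-y_i)_+$. Let $z^0$ attain this value for $x^0$.

We have $\phi(y)\ge\|y\|_1$ and $\phi(y+y')\ge\phi(y)-3g\|y'\|_\infty$. Apply the first inequality to the groups where $x^0$ vanishes and the second to the at most $s$ others. This gives
$$\tfrac12w^T(z-z^0)\ge\|\delta\|_1-4g\sqrt s\,\|\delta\|_2\ge\tfrac12\|\delta\|_1-8g\sqrt{ns}\,\|A\delta\|_2,$$
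which is (10). Thus, for each fixed $g$, $(1+1/g)n$ neurons suffice with the usual random matrices and the usual order of measurements.

**Example 2.** Let $s=1$ and $n=g^2$ with $g\ge3$, and arrange $x$ as a $g\times g$ array. Measure the vector of row sums and the vector of column sums, each with the $2\times g$ matrix $G$ whose columns are $(\cos(\pi j/g),\sin(\pi j/g))^T$. Thus $k=4$.

Represent these two vectors as $p-q$ and $p'-q'$, using $4g$ neurons as in block 1. Let the readout be $x_{ij}=u_{ij}-q_i$, and let $w^Tz$ be a large multiple of $\mathbf 1^T(p+q+p'+q')$.

For every $y$ and $j$,
$$|y_j|\le\cos(\pi/g)\sum_{i\ne j}|y_i|+\|Gy\|_2.$$
Since $\cos(\pi/g)<1$, the argument for block 1 gives (9) for these $4g$ neurons. In a row where $x^0$ vanishes, the entries of $x$ are at least $-\Delta_1$, and their sum is $O(\Delta_1+\varrho)$ in magnitude, with constants now depending on $g$. Hence the entries themselves are $O(\Delta_1+\varrho)$. The column sums then determine the remaining row to the same accuracy, and (10) follows.

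This design has $n+4\sqrt n$ neurons. For the signal length $n=4096$ used in [4], together with Theorem 2 it gives
$$4146\le N(4096,1,4)\le4352,$$
compared with $8192$ for the splitting $x=u-v$.

## 4. Conclusions

Among networks of the form (2) and (4), the $2n$ neurons of Liu and Hu are optimal for solving (1) for all data with normalized, pairwise nonparallel columns. For compressed sensing with a designed matrix, the signs cost only $\Theta(\min\{\sqrt{ns},ns/k\})$ additional neurons, throughout the range of Theorem 4. These results count neurons, and give no bound on the number of connections or the settling time. The exact trade-off for a prescribed Gaussian matrix remains open; it lies between the bounds of Theorem 2 and Example 1.
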